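# A SHORT PROOF OF SUN'S CONVERGENCE THEOREM FOR THE CONIC MODEL METHOD, WITH ITS MISSING HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's convergence theorem for constrained minimization by conic subproblems asserts that a subsequence of the search directions tends to zero. It assumes bounded iterates, directions and multipliers, and bounded, uniformly positive definite model matrices. We give a short proof for continuously differentiable functions and Armijo backtracking, under two further conditions which the original proof uses without stating. The first bounds the conic scaling factors away from zero. The second concerns the penalty update, and holds automatically when there are no equality constraints or when one restriction is deleted from the update. Two examples show that neither condition can be omitted, so the theorem as printed is false.

## §1. Introduction

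We are concerned with the problem

$$
\text{(NP)}\qquad
\begin{array}{ll}
\text{Minimize} & f(x),\\
\text{subject to} & e_i(x)\ge 0,\quad i=1,\dots,m,\\
& e_i(x)=0,\quad i=m+1,\dots,p,
\end{array}
$$

where $f$ and the $e_i$ are continuously differentiable on $\mathbb R^n$.

The methods of Han [5] and Powell [6] take their search directions from quadratic subproblems and measure progress by a nonsmooth penalty function. For inequality constraints, Yamashita [9] used instead a differentiable penalty function with adjustable parameters. Sun [8] admitted equality constraints and replaced the quadratic model by Davidon's conic model [3]. The main result of that paper, [8, Theorem 4.4], states that the directions satisfy $\liminf\|d_k\|=0$ under conditions (a)–(c) of Theorem 4.1 below.

These three conditions alone are not sufficient. We prove the assertion after adding two assumptions made tacitly in its original proof: a positive lower bound on the conic scaling factors, and condition (d) on the penalty update. Condition (d) holds automatically after a small amendment of the algorithm.

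The proof in [8], the only earlier one known to us, follows the value of the penalty function while its parameters change. It needs two monotonicity lemmas and treats bounded and unbounded weights separately. We only count parameter changes. If the conclusion fails, there are finitely many of them, and a single fixed function then decreases by a fixed amount at every step.

The ingredients have earlier sources. The descent inequality, the bound on the shifts $u_i$, and the idea of estimating the most negative term by $O(1/\mu_i)$ come from [8]. The step-length argument goes back to Armijo [1]. The plan of bounding the penalty weights while the directions stay away from zero is familiar from the analysis of other augmented Lagrangian line searches; see Schittkowski [7] and Gill, Murray, Saunders and Wright [4]. Our contribution is the reduction of Sun's proof to a count, together with the corrected statement and the examples.

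Section 2 treats the search direction and Section 3 states the algorithm. Section 4 contains the convergence proof. The examples are in Section 5, on which the proof does not depend.

The subscript $i$ always refers to a constraint. The subscript $k$ refers to an iteration and is omitted when only one iteration is involved. The quantities $h_j,\tau_j,v_j,\rho_j,\psi_j$ of [8] are our $e_i,\sigma_i,u_i,\mu_i,\varphi_i$ with $i=m+j$.

## §2. The Search Direction

Given a point $x$, a vector $b$ and a symmetric matrix $W$, the conic subproblem is

$$
\text{(CCP)}\qquad
\begin{array}{ll}
\text{Minimize} & f+\dfrac{\nabla f^Td}{1+b^Td}+\dfrac12\,\dfrac{d^TWd}{(1+b^Td)^2},\\[2mm]
\text{subject to} & e_i+\nabla e_i^Td\ge0,\quad i\le m,\\
& e_i+\nabla e_i^Td=0,\quad i>m,\\
& 1+b^Td>0,
\end{array}
$$

with all functions evaluated at $x$. The *scaling factor* is $\theta=1/(1+b^Td)$. A *Kuhn–Tucker array* $(d,\sigma)$ consists of a feasible $d$ and multipliers such that

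$$\theta(I-\theta bd^T)(\nabla f+\theta Wd)=\sum_{i=1}^p\sigma_i\nabla e_i, \tag{2.1a}$$

$$\sigma_i\ge0,\qquad \sigma_i(e_i+\nabla e_i^Td)=0,\qquad i\le m. \tag{2.1b}$$

Write $[t]_i=\min\{t,0\}$ for $i\le m$ and $[t]_i=t$ for $i>m$. For *shifts* $u_i>0$ and *weights* $\mu_i>0$, Sun's penalty function is

$$F(x)=f(x)+\sum_{i=1}^p\frac{[\mu_ie_i(x)-u_i]_i^2}{2\mu_i}.$$

It is continuously differentiable. Put

$$Q=\theta\,d^TWd,\qquad y_i=\sigma_i/\theta^2,\qquad \varphi_i=\bigl([\mu_ie_i-u_i]_i+y_i\bigr)e_i .$$

If $i\le m$ and $\mu_ie_i\ge u_i$, then $\varphi_i=y_ie_i\ge0$. Hence, for constraints of both kinds,

$$\varphi_i=(\mu_ie_i-u_i+y_i)\,e_i\qquad\text{whenever }\varphi_i<0. \tag{2.2}$$

**Lemma 2.1** (cf. [8, Lemma 2.2]). *Every Kuhn–Tucker array of* (CCP) *satisfies*

$$\nabla F^Td\le-Q-\sum_i\varphi_i .$$

*Proof.* Multiply (2.1a) by $d^T/\theta^2$. Since $1-\theta b^Td=\theta$, and $\sigma_i\nabla e_i^Td=-\sigma_ie_i$ for every $i$, we get $\nabla f^Td=-Q-\sum_i y_ie_i$. Feasibility of $d$ gives

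$$\sum_i[\mu_ie_i-u_i]_i\,\nabla e_i^Td\le-\sum_i[\mu_ie_i-u_i]_i\,e_i .$$

Adding the two relations proves the lemma. ∎

## §3. Algorithm

**Algorithm 3.1.** Fix $\beta,c_0\in(0,1)$ and $\varepsilon\ge0$. Choose initial $x,b,W$ and positive $u,\mu$.

Step 1. Find a Kuhn–Tucker array $(d,\sigma)$ of (CCP). Stop if $\|d\|\le\varepsilon$.

Step 2. Adjust $u$ and $\mu$ by Algorithm 3.2.

Step 3. Let $\lambda$ be the largest of $1,\beta,\beta^2,\dots$ with

$$F(x+\lambda d)\le F(x)+c_0\lambda\nabla F(x)^Td. \tag{3.1}$$

Step 4. Replace $x$ by $x+\lambda d$. Choose a new vector $b$ and a new symmetric matrix $B$, put $W=B+b\nabla f(x)^T+\nabla f(x)b^T$, and return to Step 1.

**Algorithm 3.2.** The constants $\eta\in(0,1)$, $r>1$ and $\Delta_i>0$ are the same in all iterations. Start from the current $u,\mu$. As long as the test

$$\sum_i\varphi_i\ge-\eta Q \tag{3.2}$$

fails, make a *pass*: for every $i$ with $\varphi_i<0$, set

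$$u_i\leftarrow u_i+\Delta_i\qquad\text{if } e_i<0, \tag{3.3a}$$

$$\mu_i\leftarrow\max\{r\mu_i,\ u_i/e_i\}\qquad\text{if } 0<e_i<u_i/\mu_i. \tag{3.3b}$$

This is the *original rule* of [8]. The *amended rule* is obtained by deleting the restriction $e_i<u_i/\mu_i$ from (3.3b).

We call an iteration *effective* if (3.2) fails at its start and the first pass updates an index at which $\varphi_i$ is smallest.

**Remark 3.3.** (i) We have fixed three points of reading in [8]. The derivatives are taken to be continuous. The step is chosen by backtracking, since the proof there appeals to Armijo's rule. The left side of (3.3b) is $\mu_i$, as the accompanying text there says, although the displayed formula has $u_i$.

(ii) The choice of $b$ and $B$ in Step 4 is left free. The particular formulas of [8] are needed only in Section 5.

(iii) The amended rule updates every index with $\varphi_i<0$. The original rule skips such an index only if $\mu_ie_i\ge u_i$. By (2.2), this requires $\sigma_i<0$, and so $i>m$.

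If $W$ is positive definite and no such index is skipped, then every iteration in which (3.2) fails is effective. Algorithm 3.2 then also terminates, because $\varphi_i\ge0$ once $u_i\ge y_i$ (if $e_i<0$) or $\mu_ie_i\ge u_i-y_i$ (if $e_i>0$).

## §4. Global Convergence

**Theorem 4.1.** *Let Algorithm* 3.1, *with either rule, generate an infinite sequence $\{x_k\}$. Assume that:*

(a) *there are $\alpha_1,\alpha_2>0$ with $\alpha_1\|z\|^2\le z^TW_kz\le\alpha_2\|z\|^2$ for all $z$ and $k$;*

(b) *the $x_k$ lie in a compact set;*

(c) *the Kuhn–Tucker arrays found in Step* 1 *are bounded;*

(d) *if* (3.2) *fails in infinitely many iterations, then infinitely many iterations are effective.*

*Then*

$$\liminf_{k\to\infty}\theta_k\|d_k\|^2=0.$$

*In particular, if $\inf_k\theta_k>0$, then $\liminf_{k\to\infty}\|d_k\|=0$.*

By Remark 3.3(iii), condition (d) always holds for the amended rule. It holds for the original rule when there are no equality constraints or their multipliers are nonnegative.

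*Proof.* Suppose not. After discarding finitely many iterations, we have $\theta_k\|d_k\|^2\ge\delta>0$ for all $k$. By (a), $Q_k\ge\alpha_1\delta$. By (c), the $\theta_k$ are bounded away from zero, and therefore the $y_i$ are bounded.

We first count the parameter changes. A shift $u_i$ is raised only when $\varphi_i<0$ and $e_i<0$, and then (2.2) gives $u_i<y_i$. Each increase is by $\Delta_i$, so the shifts change only finitely often, and $|u_i-y_i|\le C$ throughout for some constant $C$.

Consider an effective iteration after the last change of a shift. Its first pass multiplies $\mu_i$ by at least $r$ for some index $i$ with smallest $\varphi_i$. Before this pass, the failure of (3.2) and formula (2.2) give

$$\frac{\eta\alpha_1\delta}{p}<-\varphi_i=(u_i-y_i)e_i-\mu_ie_i^2\le\frac{C^2}{4\mu_i}. \tag{4.1}$$

Thus the weight being multiplied lies below a fixed bound. Weights are positive and never decrease, so this happens only finitely often for each $i$. Hence there are only finitely many effective iterations. By (d), the function $F$ is the same in all iterations from some point on.

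In those iterations, Lemma 2.1 and (3.2) give $\nabla F(x_k)^Td_k\le-\gamma$, where $\gamma=(1-\eta)\alpha_1\delta$. The $x_k$ and $d_k$ are bounded, and $\nabla F$ is uniformly continuous on bounded sets. So there is $\bar\lambda\in(0,1]$, independent of $k$, such that

$$\nabla F(x_k+td_k)^Td_k\le\nabla F(x_k)^Td_k+(1-c_0)\gamma\le c_0\nabla F(x_k)^Td_k,\qquad 0\le t\le\bar\lambda .$$

Integration shows that every $\lambda\in(0,\bar\lambda]$ satisfies (3.1). Thus $\lambda_k\ge\beta\bar\lambda$, and each step lowers $F$ by at least $c_0\beta\bar\lambda\gamma$. This is impossible, since $F$ is bounded on the compact set in (b). ∎

The corresponding form of [8, Theorem 4.5] follows.

**Theorem 4.2.** *If* (a)–(d) *hold and $\{b_k\}$ is bounded, then some accumulation point of $\{x_k\}$ is a Kuhn–Tucker point of* (NP).

*Proof.* Since $\theta_k\ge1/(1+\|b_k\|\,\|d_k\|)$, Theorem 4.1 gives a subsequence on which $d_k\to0$. On it, $\theta_k\to1$, $b_kd_k^T\to0$ and $W_kd_k\to0$. By (b) and (c), we may assume that the iterates and multipliers converge on it to $x^*$ and $\sigma^*$.

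In the limit, the constraints of (CCP) show that $x^*$ is feasible, and (2.1) becomes

$$\nabla f(x^*)=\sum_{i=1}^p\sigma_i^*\nabla e_i(x^*),\qquad \sigma_i^*\ge0,\quad\sigma_i^*e_i(x^*)=0\quad(i\le m).$$

These are the Kuhn–Tucker conditions. ∎

**Remark 4.3.** (i) The added assumptions enter [8] at the following places.

- A lower bound on $\theta_k$ is used in Lemma 4.3 there, to pass from bounded $\sigma_i$ to bounded $\sigma_i/\theta^2$. It is used again in the final contradiction of Theorem 4.4.
- The proof of that theorem takes for granted that the minimizing indices satisfy $0<e_i<u_i/\mu_i$ in infinitely many iterations where the test fails. Such iterations are effective, so this implies (d).
- The limit taken in Theorem 4.5, including the assertion $\theta_k\to1$, needs control of $b_k$. Boundedness of these vectors is assumed explicitly in other work on conic models, for example [10, Assumption 3.1].

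(ii) Not comparing different penalty functions also avoids an incorrect step. The proof in [8] claims that updating the weights cannot increase $F$. For an equality constraint with $u_i=\mu_i=1$, $e_i=0.9$, $y_i=0$ and $r=2$, however, (3.3b) raises the penalty term from $0.005$ to $0.16$.

## §5. Two Counterexamples

Both examples satisfy (a)–(c) and violate the conclusions of Theorems 4.4 and 4.5 of [8]. They use the original rule with $n=1$, $\beta=1/3$, $c_0=10^{-4}$, $\eta=1/2$, $r=2$ and $\varepsilon<1$. All initial shifts and weights equal $1$. The accepted steps will be $\lambda_k=3^{-k-1}$.

The examples also obey the updates (3.4)–(3.10) of [8] for $B$ and $b$. Let $s=x_{k+1}-x_k$, and let $L=f+\sum_i\sigma_ie_i$ with the multipliers of iteration $k$. In one dimension these updates read

$$B_{k+1}-B_k=\xi\left(\frac{L'(x_{k+1})-L'(x_k)}{s}-B_k\right), \tag{5.1}$$

$$b_{k+1}s=1+\frac{a_1-\sqrt{a_1^2+a_2(a+a_1)}}{a_2}, \tag{5.2}$$

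where

$$a=\tfrac12B_{k+1}s^2,\qquad a_1=f'(x_{k+1})s,\qquad a_2=f(x_k)-f(x_{k+1}).$$

The damping factor $\xi$ must make $B_{k+1}>0$. Any fixed $\xi\in(0,1]$ will do below.

As in Cartis, Gould and Toint [2], we prescribe the iterates first and then interpolate.

**Lemma 5.1.** *Let $x_k$ decrease strictly to $x^*$, and let both $g_k$ and $t_k/(x_k-x_{k+1})$ tend to $g^*$. Then some $C^1$ function $w$ on $[x^*,\infty)$ satisfies*

$$w(x^*)=0,\qquad w'(x^*)=g^*,\qquad w'(x_k)=g_k,\qquad w(x_k)-w(x_{k+1})=t_k .$$

*Proof.* Give $w'$ the value $g_k$ at $x_k$, and the value $2t_k/(x_k-x_{k+1})-(g_k+g_{k+1})/2$ at the midpoint of $[x_{k+1},x_k]$. Interpolate linearly, and continue by a constant beyond $x_0$. The values tend to $g^*$ at $x^*$, and the integral over $[x_{k+1},x_k]$ is $t_k$. Now integrate from $x^*$. ∎

**Example 5.2** (condition (d) holds, but $\theta_k\to0$). Put

$$x_k=\tfrac12\,3^{-k},\qquad B_k=1,\qquad W_k=\frac{1+2x_k}{3}\in\left(\tfrac13,\tfrac23\right],\qquad b_k=1-\frac{W_k}{x_k}.$$

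By Lemma 5.1, there is a $C^1$ function $f$ with $f(x)=4x^2$ for $x\le0$ and

$$f'(x_k)=x_k,\qquad f(x_k)-f(x_{k+1})=4x_{k+1}^2/W_{k+1}.$$

Impose the single equality $e_1(x)=0$, where $e_1(x)=\exp x$ for $x\ge0$ and $e_1(x)=1+x$ for $x\le0$.

We have $W_k=B_k+2b_kf'(x_k)$, as Step 4 requires. The linearized constraint forces $d_k=-1$, so $\theta_k=x_k/W_k>0$, and (2.1a) holds with $\sigma_1=0$. Hence $\varphi_1=(e_1-1)e_1>0$. The test (3.2) never fails, and $F=f+\frac12(e_1-1)^2$ throughout.

Equation (5.1) holds because $L'(x_k)=x_k$. In (5.2) we have $s=-2x_{k+1}$ and $a=-a_1=2x_{k+1}^2$, and both sides equal $1-W_{k+1}$.

It remains to check the line search. Since $0<e_1(x_k)-1\le2x_k$,

$$F(x_k)\le12\sum_{j>k}x_j^2+2x_k^2=\tfrac72x_k^2 .$$

A trial step $\lambda\ge3\lambda_k=2x_k$ leads to a point $x\le-x_k$, where $F\ge4x_k^2$, so it is rejected. The step $\lambda_k$ leads to $x_{k+1}$. It is accepted, because

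$$F(x_k)-F(x_{k+1})\ge6x_{k+1}^2=\lambda_kx_k,\qquad 0<-F'(x_k)d_k\le5x_k .$$

Thus $|d_k|=1$ for all $k$, and the iterates converge to the infeasible point $0$.

**Example 5.3** ($b_k=0$ and $\theta_k=1$, but (d) fails). Put $x_k=\prod_{j\ge k}(1-\lambda_j)^{-1}$. Then $x_{k+1}=(1-\lambda_k)x_k$ and $x_k\downarrow1$. From $1/x_k\ge1-\sum_{j\ge k}\lambda_j=1-\frac32\lambda_k$ we get

$$x_0\le2,\qquad x_k(1-3\lambda_k)\le1-\lambda_k. \tag{5.3}$$

Define $B_0=4$ and

$$B_{k+1}=B_k-\frac{\xi\lambda_k(B_k+2)}{2\lambda_k+\xi(1-\lambda_k)},\qquad g_k=1-x_k+\tfrac12B_kx_k. \tag{5.4}$$

Induction gives $(1-\lambda_k)(B_k+2)\le B_{k+1}+2\le B_k+2$, so $B_k+2\ge6x_k/x_0\ge3x_k$. Consequently $1<B_k\le4$, $g_k\ge\frac12$, and both sequences converge.

By Lemma 5.1, there is a $C^1$ function $f$ on $[1,\infty)$ with

$$f'(x_k)=g_k,\qquad f(x_k)-f(x_{k+1})=g_{k+1}\lambda_kx_k+\tfrac12B_{k+1}(\lambda_kx_k)^2 .$$

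Extend it to a $C^1$ function on $\mathbb R$ with $f(0)>f(x_0)+1$. Choose $\nu\in(0,1]$ so small that

$$\min_{[0,1]}f+\frac1{2\nu}>f(x_0)+1,$$

and put $\nu_k=\nu\lambda_k^4$. Lemma 5.1 also gives a $C^1$ function $e_1$ with

$$e_1(x_k)=\nu_k,\qquad e_1'(x_k)=0,\qquad e_1(x)=-2x(1-x)^2\quad(x\le1).$$

The constraints are $e_1(x)\ge0$ and $e_2(x)=x=0$.

With $b_k=0$ and $W_k=B_k$, the Kuhn–Tucker array at $x_k$ is

$$d_k=-x_k,\qquad\sigma_1=0,\qquad\sigma_2=g_k-B_kx_k .$$

The difference quotient in (5.1) equals

$$\frac{g_{k+1}-g_k}{s}=-1+\frac{B_k}2-\frac{1-\lambda_k}{2\lambda_k}(B_{k+1}-B_k),$$

so (5.1) is exactly the recursion in (5.4). Also $a_2=a-a_1>0$, so (5.2) gives $b_{k+1}=0$.

In Algorithm 3.2 we have $\varphi_2=(x_k-1+\sigma_2)x_k=-\frac12Q_k$. The index $2$ is skipped, since $e_2(x_k)>1=u_2/\mu_2$. The inherited weight $\mu_1$ is $1$ for $k=0$ and, inductively, $1/\nu_{k-1}$ afterwards. Hence $\mu_1\nu_k\le1/81$ and $\varphi_1<0$, so (3.2) fails. One pass sets $\mu_1=1/\nu_k$, after which $\varphi_1=0$ and (3.2) holds. The line search therefore uses

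$$F(x)=f(x)+\tfrac12(x-1)^2+\frac{\min\{e_1(x)-\nu_k,0\}^2}{2\nu_k},$$

and $F(x_k)\le f(x_0)+\frac12$.

The step $\lambda=1$ is rejected by the choice of $f(0)$. By (5.3), a step with $3\lambda_k\le\lambda\le\frac13$ ends in $[\frac23,1-\lambda_k]$. There $e_1\le-\lambda_k^2$, so the last term of $F$ is at least $1/(2\nu)$, and the step is rejected by the choice of $\nu$. The step $\lambda_k$ is accepted, because

$$F(x_k)-F(x_{k+1})\ge\tfrac12\lambda_k-\tfrac12\nu_k\ge\tfrac14\lambda_k,\qquad 0<-F'(x_k)d_k=\tfrac12B_kx_k^2\le8 .$$

Thus $|d_k|>1$ for all $k$, and the iterates converge to the infeasible point $1$.
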